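\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\artanh{\operatorname{artanh}}
\def\diag{\operatorname{diag}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\bJ{\mathbf{J}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cT{\mathcal{T}}
\def\cY{\mathcal{Y}}
\def\sg{\mathsf{s}}
\def\Ups{\Upsilon}

\title{Computing quadratic-exponential functional rates of stable linear quantum systems by Lyapunov equations with a uniform error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the rate $\Ups(\theta)$ of a quadratic-exponential functional, as given by its frequency-domain formula, for a stable linear quantum stochastic system with $n$ variables and vacuum input fields. The existing state-space method for this rate needs nondegeneracy conditions, solves a Riccati equation of growing order for each value of the risk sensitivity parameter $\theta$, and comes without an error bound. We show that $\Ups'$ has nonnegative real part in the half-plane to the left of the threshold value $\theta_*$, and that the Taylor coefficients of $\Ups$ are produced by a recursion of Lyapunov equations of order $n$. The first $r$ coefficients yield an approximation of $\Ups$ with logarithmic error at most $4\artanh(\zeta^r)$, where $\zeta=\theta/(2\theta_*-\theta)$, for all $0<\theta<\theta_*$. They also yield upper bounds which converge to $\theta_*$. This holds for every stable system with a nonzero positive semi-definite quadratic cost, and the error bound involves the system only through $\theta/\theta_*$. If the dimension is unrestricted, no method based on these coefficients can improve the bound by more than a factor of order $r^2$ as $r\to+\infty$. A variant attains the same bound with an amount of work linear in $r$.
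\end{abstract}

\section*{Abbreviations}

\begin{tabular}{ll}
ALE & algebraic Lyapunov equation\\
ARE & algebraic Riccati equation\\
OQHO & open quantum harmonic oscillator\\
QEF & quadratic-exponential functional
\end{tabular}

\section{Introduction}

Open quantum harmonic oscillators (OQHOs) describe position and momentum variables coupled linearly to bosonic fields. Their equations of motion in the Hudson-Parthasarathy calculus \cite{HP} are linear, and they serve as plant and controller models in linear quantum control \cite{JNP,NY}. One measure of their performance is the quadratic-exponential functional (QEF) \cite{VPJ18}, an exponential moment of a time-integrated quadratic cost. It carries the classical risk-sensitive criteria \cite{Jac,Wh} over to noncommuting variables, in a different way from the time-ordered exponentials of \cite{J04}. The QEF controls the tails of the cost \cite{VPJ18} and its worst-case mean under relative entropy uncertainty \cite{VPJ18b}. Both applications involve optimisation over the risk sensitivity parameter $\theta$, so that the growth rate $\Ups(\theta)$ of the QEF is needed as a function of $\theta$.

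For a classical linear system, this rate is found from a single algebraic Riccati equation (ARE) \cite{MG}. In the quantum case, Vladimirov, Petersen and James computed its first two Taylor coefficients from algebraic Lyapunov equations (ALEs) and considered higher-order cumulant rates \cite{VPJ18}. They later expressed $\Ups$ as a frequency integral with a nonrational integrand, defined for $\theta$ below a threshold $\theta_*$ \cite{VPJ20,VPJ21}.

The work closest to ours is that of Vladimirov and Petersen \cite[Theorems 3, 4]{VP}, whose method was subsequently applied to coherent control in \cite{VP25}. They identify the integral with a classical QEF rate for an infinite cascade of linear systems. Its $r$th truncation leads to an ARE of order $4(r+1)n$, where $n$ is the number of system variables. The construction requires nonsingularity of the weighting matrix, of the commutation matrix of the driving noise, and of every member of an infinite sequence of recursively defined matrices. The ARE is solved anew for each $r$ and $\theta$. No error bound is given, and a computation which is recursive in $r$ is left as a question \cite[Section 7]{VP}.

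The present paper removes these nonsingularity conditions and replaces the cascade with a recursion of ALEs of order $n$ which does not involve $\theta$. After $r$ steps, the recursion provides an approximation $\Ups_r$ satisfying
\begin{equation}\label{intro}
 \Big|\ln\frac{\Ups_r(\theta)}{\Ups(\theta)}\Big|
 \le 4\artanh\Big(\Big(\frac{\theta}{2\theta_*-\theta}\Big)^{r}\Big),
 \qquad 0<\theta<\theta_*,
\end{equation}
for every stable OQHO with vacuum inputs and a nonzero positive semi-definite quadratic cost (Theorem~\ref{th:main}). For example, fourteen steps give a relative error below $10^{-6}$ on $(0,\theta_*/2]$, whatever the dimension and damping of the system. The threshold is not an input to the method but is recovered by it in the limit. We also prove that the ratio $\theta/(2\theta_*-\theta)$ is optimal, over systems of unrestricted dimension, among methods which use the first $r$ Taylor coefficients of $\Ups$. The cascade truncation may converge faster in $r$ for a fixed system, but we show that it satisfies no uniform bound of this kind.

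The main new ingredient is the fact that $\Ups'$ is a positive real function of $\theta_*-\theta$, which we derive from the uncertainty relation. It is combined with known tools: Feynman's ordering parameter \cite{Fey}, the expansion of a Riccati equation into Lyapunov equations for cost cumulants \cite{LH}, the singular case of Carath\'eodory-Toeplitz interpolation \cite{GS} (used in the spirit of Pisarenko \cite{Pis}), and rational Szeg\H{o} quadrature \cite{BGHN}.

Sections~\ref{sec:sys} and \ref{sec:QEF} introduce the systems and the QEF rate. Section~\ref{sec:PR} proves the positive real property. Section~\ref{sec:ALE} derives the recursion of ALEs. Section~\ref{sec:main} constructs $\Ups_r$ and proves (\ref{intro}). Section~\ref{sec:quad} gives a variant whose cost is linear in $r$. Section~\ref{sec:ex} compares the methods for one-mode cavities. Section~\ref{sec:opt} proves the lower bound, and Section~\ref{sec:conc} concludes.

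\section{Open quantum harmonic oscillators}\label{sec:sys}

Let $X$ be a vector of an even number $n$ of self-adjoint system variables satisfying $[X,X^\rT]=2i\Theta$, with $\Theta$ real and antisymmetric. They evolve according to
\begin{equation}\label{dX}
 \rd X=AX\rd t+B\rd W,
 \qquad
 \rd W\rd W^\rT=(I_m+iJ)\rd t,
\end{equation}
where $W$ is a quantum Wiener process of even dimension $m$, and
\[
 J:=I_{m/2}\otimes\bJ,\qquad \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The real matrices $A=2\Theta(R+M^\rT JM)$ and $B=2\Theta M^\rT$ are determined by a symmetric energy matrix $R$ and a coupling matrix $M$. They obey the physical realizability condition \cite{JNP}
\begin{equation}\label{PR}
 A\Theta+\Theta A^\rT+\mho=0,\qquad \mho:=BJB^\rT .
\end{equation}
Throughout, the system is stable (that is, $A$ is Hurwitz), the fields are in the vacuum state, and the system is in its invariant zero-mean Gaussian state \cite{VPJ18}. The solution $Y$ of the ALE $AY+YA^\rT+V=0$ is denoted by
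\[
 \cL_A(V):=\int_0^{+\infty}\re^{tA}V\re^{tA^\rT}\rd t .
\]
Thus $\Theta=\cL_A(\mho)$, and we put $\Gamma:=\cL_A(BB^\rT)$.

Let $\Pi\succcurlyeq0$ be a real weighting matrix of order $n$, and let $S:=\sqrt\Pi$ and $Z:=SX$. Then $\bE(Z(t)Z(t')^\rT)=P(t-t')+i\Lambda(t-t')$, where
\begin{equation}\label{PLam}
 P(t)=S\re^{tA}\Gamma S=P(-t)^\rT,\qquad
 \Lambda(t)=S\re^{tA}\Theta S=-\Lambda(-t)^\rT,\qquad t\ge0 .
\end{equation}
Both $\mho$ and $\Pi$ may be singular. We only assume that $\Tr(\Pi\Gamma)>0$, since otherwise the cost vanishes.

\section{Quadratic-exponential functional rate in frequency domain}\label{sec:QEF}

The QEF over the horizon $T$ is
\[
 \Xi_{\theta,T}:=\bE\re^{\frac\theta2Q_T},\qquad Q_T:=\int_0^TZ(t)^\rT Z(t)\rd t .
\]
With $E(s):=(sI_n-A)^{-1}$ and $F(s):=SE(s)B$, the Fourier transforms of $P$ and $i\Lambda$ are the Hermitian matrices
\begin{equation}\label{PhiL}
 \Phi(\lambda):=F(i\lambda)F(i\lambda)^*,\qquad
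 L(\lambda):=iF(i\lambda)JF(i\lambda)^*,\qquad\lambda\in\mR .
\end{equation}
In the notation of \cite{VP}, $L=i\Psi$. Since $I_m\pm iJ\succcurlyeq0$, these matrices satisfy the uncertainty relation
\begin{equation}\label{unc}
 \Phi\succcurlyeq\pm L .
\end{equation}
Let $t_\theta(x):=\tanh(\theta x)/x$, where this and similar quotients are extended to $x=0$ by continuity. The matrix
\begin{equation}\label{D}
 D_\theta:=\cosh(\theta L)-\Phi\,\frac{\sinh(\theta L)}{L}
\end{equation}
is an entire function of $\theta$. For real $\theta$, it equals $(I_n-\Phi t_\theta(L))\cosh(\theta L)$ and has a real determinant. Define
\begin{equation}\label{thetastar}
 \mu(\theta,\lambda):=\lambda_{\max}\big(\Phi(\lambda)t_\theta(L(\lambda))\big),\qquad
 \theta_*:=\sup\Big\{\theta>0:\ \sup_{\lambda\in\mR}\mu(\theta,\lambda)<1\Big\}.
\end{equation}
The function $\mu$ is nondecreasing in $\theta$, and $t_\theta\le\theta$ gives $\|F\|_\infty^{-2}\le\theta_*\le+\infty$. By the \emph{QEF rate} we mean
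\begin{equation}\label{Ups}
 \Ups(\theta):=\frac1{4\pi}\int_\mR\ell_\theta(\lambda)\rd\lambda,\qquad
 \ell_\theta(\lambda):=-\ln\det D_\theta(\lambda),\qquad0\le\theta<\theta_* .
\end{equation}
This is the quantity computed in \cite{VP}. It was obtained in \cite{VPJ20,VPJ21} as the limit of $\frac1T\ln\Xi_{\theta,T}$ for a nondegenerate commutator kernel. We do not use that result. Proposition~\ref{prop:limit} below shows, without nondegeneracy, that (\ref{Ups}) is this limit whenever the QEF grows at most exponentially at some larger parameter value. We make no claim as to whether $\theta<\theta_*$ alone ensures such growth.

\section{A positive real property of the QEF rate}\label{sec:PR}

For $0<\sigma\le+\infty$, let $\mC_\sigma:=\{\theta\in\mC:\Re\theta<\sigma\}$. Denote by $\cP_\sigma$ the class of holomorphic functions on $\mC_\sigma$ which have nonnegative real part and are real on the real axis. For finite $\sigma$, the map
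\begin{equation}\label{zeta}
 \zeta_\sigma(\theta):=\frac{\theta}{2\sigma-\theta}
\end{equation}
sends $\mC_\sigma$ conformally onto the unit disc. Hence, by the Schwarz lemma,
\begin{equation}\label{Harnack}
 |f(\theta)|\le f(0)\,\frac{1+|\zeta_\sigma(\theta)|}{1-|\zeta_\sigma(\theta)|},
 \qquad f\in\cP_\sigma,\quad\theta\in\mC_\sigma .
\end{equation}
The class $\cP_\infty$ consists of constants by Liouville's theorem, and we put $\zeta_\infty:=0$.

\begin{lem}\label{lem:PR}
Suppose Hermitian matrices $\Phi$, $L$ satisfy (\ref{unc}) and $\lambda_{\max}(\Phi t_\sigma(L))<1$ for some $0<\sigma<+\infty$. Then $d(\theta):=\det D_\theta$ has no zeros in $\mC_\sigma$, and $u:=-d'/d$ belongs to $\cP_\sigma$, with $u(0)=\Tr\Phi$.
\end{lem}

\begin{proof}
First suppose that $\det L\ne0$ and $\Phi\succ0$. Put
\[
 H:=|L|,\qquad\Sigma:=LH^{-1},\qquad V:=H^{-1/2}\Phi H^{-1/2},
\]
so that $\Sigma$ is a Hermitian involution commuting with $H$. The function $c(v):=1-2/(1+v)$ is operator monotone on $(0,+\infty)$ and satisfies $c(1/v)=-c(v)$ and $c(\coth y)=\re^{-2y}$. Let $C:=c(V)$.

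The eigenvalue condition means that $V\prec\coth(\sigma H)$, whence $C\preccurlyeq\re^{-2\sigma H}$. By (\ref{unc}), the matrix $\left[\begin{smallmatrix}V&\Sigma\\\Sigma&V\end{smallmatrix}\right]$ is positive semi-definite, being unitarily equivalent to $\diag(V+\Sigma,V-\Sigma)$. Its Schur complement gives $V\succcurlyeq\Sigma V^{-1}\Sigma$, and therefore
\[
 C\succcurlyeq c(\Sigma V^{-1}\Sigma)=-\Sigma C\Sigma\succcurlyeq-\re^{-2\sigma H}.
\]
The two bounds on $C$ imply that $\|\re^{\sigma H}C\re^{\sigma H}\|\le1$. Consequently,
\[
 N:=\re^{\theta H}C\re^{\theta H}
 \quad\text{satisfies}\quad\|N\|<1,\qquad\theta\in\mC_\sigma .
\]
Now,
\[
 H^{-1/2}D_\theta H^{1/2}=\cosh(\theta H)-V\sinh(\theta H)
 =\tfrac12(I_n+V)(I_n-C\re^{2\theta H})\re^{-\theta H},
\]
so that $d(\theta)=\det(\frac12(I_n+V))\,\re^{-\theta\Tr H}\det(I_n-N)\ne0$ in $\mC_\sigma$. Since $\partial_\theta N=HN+NH$, logarithmic differentiation yields
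\begin{equation}\label{u}
 u(\theta)=\Tr\big(H(I_n+N)(I_n-N)^{-1}\big).
\end{equation}
The Hermitian part of $(I_n+N)(I_n-N)^{-1}$ is $(I_n-N^*)^{-1}(I_n-N^*N)(I_n-N)^{-1}\succ0$. Hence $\Re u>0$.

In the general case, the pair $\Phi+2\epsilon I_n$, $L+\epsilon I_n$ satisfies all the above conditions for small $\epsilon>0$. The corresponding determinants converge to $d$ locally uniformly as $\epsilon\to0$. Since $d(0)=1$, Hurwitz's theorem shows that $d$ has no zeros in $\mC_\sigma$, and $\Re u\ge0$ follows in the limit. Finally, $d$ is real on the real axis, and $d'(0)=-\Tr\Phi$ by (\ref{D}).
\end{proof}

The next theorem transfers this property to the QEF rate and shows that the half-plane cannot be enlarged.

\begin{thm}\label{th:PR}
The QEF rate (\ref{Ups}) extends holomorphically to $\mC_{\theta_*}$, with
\[
 \Ups'\in\cP_{\theta_*},\qquad\Ups'(0)=\tfrac12\Tr(\Pi\Gamma).
\]
If $\theta_*<+\infty$, then $\Ups'(\theta)\to+\infty$ as $\theta\uparrow\theta_*$.
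\end{thm}

\begin{proof}
Lemma~\ref{lem:PR} applies at every frequency with any $\sigma<\theta_*$, so that $u_\lambda(\theta):=\partial_\theta\ell_\theta(\lambda)$ belongs to $\cP_{\theta_*}$. By (\ref{Harnack}), $|u_\lambda|$ is bounded, locally uniformly in $\theta$, by a multiple of $\Tr\Phi(\lambda)$, whose integral is $2\pi\Tr(\Pi\Gamma)$. Integration over $\lambda$ proves the first assertion.

Let $\theta_*<+\infty$. For $\theta>0$, the function $\mu$ is the largest eigenvalue of the smooth Hermitian matrix $t_\theta(L)^{1/2}\Phi t_\theta(L)^{1/2}$ and is therefore locally Lipschitz. Also, $\mu\le\theta\|\Phi(\lambda)\|\to0$ as $\lambda\to\infty$. It follows that $\mu(\theta_*,\lambda_*)=1$ for some $\lambda_*$, and
\begin{equation}\label{Lip}
 0<1-\mu(\theta,\lambda)\le\kappa_1(\theta_*-\theta+|\lambda-\lambda_*|)
\end{equation}
for $\theta<\theta_*$ near this point, with a constant $\kappa_1$. Since $L$ is bounded and $\partial_\theta t_\theta(x)=\cosh^{-2}(\theta x)$, the matrix $G:=\sqrt\Phi\,t_\theta(L)\sqrt\Phi$ satisfies $\partial_\theta G\succcurlyeq\kappa_2G$ for all $\lambda$ and $0<\theta<\theta_*$, with a constant $\kappa_2>0$. Thus
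\[
 u_\lambda(\theta)=\Tr\big((I_n-G)^{-1}\partial_\theta G\big)-\Tr(L\tanh(\theta L))
 \ge\frac{\kappa_2\mu}{1-\mu}-\Tr|L| .
\]
By (\ref{Lip}), the integral of the right-hand side over a neighbourhood of $\lambda_*$ tends to $+\infty$ as $\theta\uparrow\theta_*$. At the remaining frequencies, $u_\lambda(\theta)\ge0$.
\end{proof}

Both of our error bounds will be obtained from the following comparison.

\begin{lem}\label{lem:comp}
Let $f,g\in\cP_\sigma$ satisfy $f(0)>0$ and $f(\theta)-g(\theta)=O(\theta^r)$ as $\theta\to0$, with $r\ge1$. Then, for $0<\theta<\sigma$,
\[
 \Big|\ln\frac{g(\theta)}{f(\theta)}\Big|\le4\artanh(\zeta_\sigma(\theta)^r),
 \qquad
 \Big|\ln\frac{\int_0^\theta g}{\int_0^\theta f}\Big|\le4\artanh(\zeta_\sigma(\theta)^r).
\]
\end{lem}

\begin{proof}
For $\sigma=+\infty$, the functions are equal constants. Otherwise, $\Re f>0$ and $\Re g>0$ by the minimum principle. The ratio $h:=\sqrt g/\sqrt f$ of the principal square roots therefore has positive real part. The function $(h-1)/(h+1)$ is bounded by $1$ in modulus and is $O(\theta^r)$, so that its modulus is at most $|\zeta_\sigma|^r$ by the Schwarz lemma. On the real axis, this function equals $\tanh(\frac14\ln(g/f))$, which gives the first inequality. The second follows by integration, because $\zeta_\sigma$ increases on $[0,\sigma)$.
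\end{proof}

\section{A recurrent sequence of Lyapunov equations}\label{sec:ALE}

We now compute the coefficients of the expansion
\begin{equation}\label{ck}
 \Ups(\theta)=\sum_{k=1}^{+\infty}c_k\theta^k
\end{equation}
about the origin. Noncommutativity will be recorded by an ordering parameter $\tau\in[0,1]$, as in \cite{Fey}. Consider bounded Borel kernels $U:[0,1]^2\to\mC^{n\times n}$ with the supremum norm and the operations
\[
 (U\star V)(\tau,\tau'):=\int_0^1U(\tau,v)V(v,\tau')\rd v,\qquad
 \tr U:=\int_0^1\Tr U(\tau,\tau)\rd\tau .
\]
Constant matrices multiply kernels pointwise. For $\|U\|<1$, the series
\[
 \Delta(U):=\sum_{k=1}^{+\infty}\frac1k\tr U^{\star k}
\]
is the negative logarithm of the Fredholm determinant of $I-U$. For small $U$, $V$, we have the product rule
\begin{equation}\label{prod}
 \Delta(U+V-U\star V)=\Delta(U)+\Delta(V).
\end{equation}
It follows by differentiation along $(tU,tV)$, using only the identity $\tr(U\star V)=\tr(V\star U)$, and so does not need continuity of the kernels. Let $\sg(\tau,\tau'):=\operatorname{sign}(\tau-\tau')$, with $\operatorname{sign}0=0$, and
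\begin{equation}\label{K}
 K_\lambda(\tau,\tau'):=\Phi(\lambda)+\sg(\tau,\tau')L(\lambda).
\end{equation}

\begin{lem}\label{lem:Fred}
For all sufficiently small $|\theta|$, uniformly in $\lambda$, we have $\ell_\theta(\lambda)=\Delta(\theta K_\lambda)$. In particular,
\begin{equation}\label{ckK}
 c_k=\frac1{4\pi k}\int_\mR\tr K_\lambda^{\star k}\,\rd\lambda .
\end{equation}
\end{lem}

\begin{proof}
The Hilbert-Schmidt operator with kernel $\sg$ has the orthonormal eigenbasis $\re^{i\pi(2j+1)\tau}$, $j\in\mathbb Z$, with eigenvalues $2/(i\pi(2j+1))$. Since $\tr\sg=0$, it follows that, for small scalars $x$,
\[
 \Delta(x\sg)=-\sum_{j=0}^{+\infty}\ln\Big(1+\frac{4x^2}{\pi^2(2j+1)^2}\Big)=-\ln\cosh x .
\]
By diagonalising $L$, we find that $U:=\theta\sg L$ satisfies $\Delta(U)=-\ln\det\cosh(\theta L)$.

The function $w(x,\tau):=2\re^{2x\tau}/(1+\re^{2x})$ obeys
\[
 w(x,\tau)-x\int_0^1\sg(\tau,v)w(x,v)\rd v=1,\qquad
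 \int_0^1w(x,\tau)\rd\tau=\frac{\tanh x}x .
\]
Put $V(\tau,\tau'):=\theta w(\theta L,\tau)\Phi$. The first identity gives $U+V-U\star V=\theta K_\lambda$. The second gives $\tr V^{\star k}=\Tr((t_\theta(L)\Phi)^k)$, so that $\Delta(V)=-\ln\det(I_n-\Phi t_\theta(L))$. The first assertion now follows from (\ref{prod}). Termwise integration, which yields (\ref{ckK}), is justified by $\|K_\lambda\|=O((1+\lambda^2)^{-1})$.
\end{proof}

Define $\mC^{n\times n}$-valued polynomials $y_k(\tau,\tau')$ by $y_1:=\Gamma+i\Theta$ and, for $k\ge2$,
\begin{align}
 y_k(\tau,\tau'):=\cL_A\Big(\sum_{j=1}^{k-1}\Big(
 &\int_0^{\tau'}y_j(\tau,v)\Pi y_{k-j}(\tau',v)^\rT\rd v
 +\int_{\tau'}^{\tau}y_j(\tau,v)\Pi y_{k-j}(v,\tau')\rd v\nonumber\\
 &+\int_\tau^1y_j(v,\tau)^\rT\Pi y_{k-j}(v,\tau')\rd v\Big)\Big).
 \label{rec}
\end{align}
By induction, the total degree of $y_k$ is less than $k$. The integrations involve only monomials, and step $k$ amounts to at most $k(k+1)/2$ ALEs of order $n$, one for each coefficient. All of them have the same Hurwitz matrix $A$, so that the recursion cannot break down.

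\begin{thm}\label{th:ALE}
The coefficients in (\ref{ck}) are given in terms of (\ref{rec}) by
\begin{equation}\label{cky}
 c_k=\frac12\int_0^1\Tr(\Pi y_k(\tau,\tau))\rd\tau,\qquad k\ge1 .
\end{equation}
\end{thm}

\begin{proof}
Consider the kernels
\[
 Y_1:=\Gamma+i\sg\Theta,\qquad Y_k:=\cL_A\Big(\sum_{j=1}^{k-1}Y_j\star(\Pi Y_{k-j})\Big),\quad k\ge2 .
\]
By induction, $Y_k(\tau,\tau')^\rT=Y_k(\tau',\tau)$. Splitting the integral in $\star$ at $\tau'$ and $\tau$ shows that $Y_k=y_k$ for $\tau>\tau'$, and also for $\tau=\tau'$ if $k\ge2$. Since $\Tr(\Pi\Theta)=0$, the right-hand side of (\ref{cky}) equals $\frac12\tr(\Pi Y_k)$ for all $k\ge1$.

The norms $\|Y_k\|$ are majorised by a Catalan recursion and grow at most exponentially. Hence $\cY:=\sum_{k\ge1}\theta^kY_k$ converges for small $|\theta|$ and solves the Riccati equation
\begin{equation}\label{ARE}
 A\cY+\cY A^\rT+\cY\star(\Pi\cY)+\theta(BB^\rT+i\sg\mho)=0 .
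\end{equation}
Write $E:=E(i\lambda)$, so that $-E(A\cY+\cY A^\rT)E^*=E\cY+\cY E^*$. Multiplication of (\ref{ARE}) by $SE$ on the left and $E^*S$ on the right gives
\[
 \theta K_\lambda=U+V-U\star V,\qquad U:=SE\cY S,\quad V:=S\cY E^*S .
\]
For small $|\theta|$, both $\|U\|$ and $\|V\|$ are bounded by a small multiple of $1/(1+|\lambda|)$. By Lemma~\ref{lem:Fred} and (\ref{prod}),
\[
 \ell_\theta(\lambda)=\sum_{k=1}^{+\infty}\frac1k(\tr U^{\star k}+\tr V^{\star k}),
\]
and this series can be integrated termwise. For $k\ge2$, each of the two traces is a rational function of $s=i\lambda$ which is $O(s^{-2})$ and has all its poles on one side of the imaginary axis. Its integral therefore vanishes. For $k=1$, the principal values of $\int_\mR E\,\rd\lambda$ and $\int_\mR E^*\rd\lambda$ are both $\pi I_n$. Thus $\Ups(\theta)=\frac12\tr(\Pi\cY)$, which proves (\ref{cky}).
\end{proof}

For instance, $c_1=\frac12\Tr(\Pi\Gamma)$ and $c_2=\frac12\Tr(\Pi\cL_A(\Gamma\Pi\Gamma+\Theta\Pi\Theta))$. These are the two coefficients for which ALEs were obtained in \cite{VPJ18}. The kernel (\ref{K}) also links (\ref{Ups}) to the finite-horizon QEF.

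\begin{prop}\label{prop:limit}
Suppose $\limsup_{T\to+\infty}\frac1T\ln\Xi_{\sigma,T}<+\infty$ for some $\sigma>0$. Then $\sigma\le\theta_*$, and $\frac1T\ln\Xi_{\theta,T}\to\Ups(\theta)$ as $T\to+\infty$ for all $0\le\theta<\sigma$.
\end{prop}

\begin{proof}
For points $p=(t,\tau)$ and $p'=(t',\tau')$ of $[0,T]\times[0,1]$, let
\[
 \cK_T(p,p'):=P(t-t')+i\sg(\tau,\tau')\Lambda(t-t'),
\]
and extend $\star$ and $\tr$ to kernels on this set. By (\ref{PLam}), $\cK_T(p,p')^\rT=\cK_T(p',p)$, as for a classical covariance function.

Label the factors of $Z(t_1)^\rT Z(t_1)\cdots Z(t_k)^\rT Z(t_k)$ by $\tau_1>\dots>\tau_k$. By the Wick-Isserlis theorem, the mean of this product is the usual sum over pairings, formed from $\cK_T$ at the points $(t_j,\tau_j)$. For a pairing within one factor, this uses $\Tr\Lambda(0)=0$. The sum is a symmetric function of the $k$ points, so that its integral over $t_1,\dots,t_k$ is the same for every ordering of the labels. Hence $\bE Q_T^k$ is its integral over $([0,T]\times[0,1])^k$, which is the classical expression for the moment of a Gaussian quadratic form. The passage from these moments to cumulants is combinatorial and gives
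\begin{equation}\label{lnXi}
 \ln\Xi_{\theta,T}=\sum_{k=1}^{+\infty}\frac{\theta^k}{2k}\tr\cK_T^{\star k}
\end{equation}
near $\theta=0$. Since $P$ and $\Lambda$ decay exponentially, dominated convergence and the convolution theorem yield $\frac1T\tr\cK_T^{\star k}\to\frac1{2\pi}\int_\mR\tr K_\lambda^{\star k}\rd\lambda$; see also \cite[Appendix C]{VPJ18}. By (\ref{ckK}), the Taylor coefficients of $g_T(\theta):=\frac1T\ln\Xi_{\theta,T}$ converge to $c_k$.

For large $T$, the function $\Xi_{\theta,T}$ is holomorphic in $\mC_\sigma$ and bounded there by $\Xi_{\sigma,T}$, because $Q_T\succcurlyeq0$. By (\ref{lnXi}) and analytic continuation, the product of $\Xi_{\theta,T}^2$ with the Fredholm determinant of $I-\theta\cK_T$, which is an entire function, equals $1$. Thus $\Xi_{\theta,T}$ has no zeros in $\mC_\sigma$. The functions $g_T$ are therefore holomorphic in $\mC_\sigma$, vanish at $0$, and have real parts uniformly bounded from above. By the Borel-Carath\'eodory and Montel theorems, they converge to a holomorphic function on $\mC_\sigma$ with the Taylor series (\ref{ck}). Theorem~\ref{th:PR} now implies that $\sigma\le\theta_*$ and that the limit is $\Ups$.
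\end{proof}

\section{Approximate QEF rate computation with a uniform error bound}\label{sec:main}

We use the Carath\'eodory-Toeplitz theorem \cite{GS} in the following form. Let $a_0>0$ and $a_1,\dots,a_{r-1}$ be real. There is a holomorphic function on the unit disc, real on the real axis, with nonnegative real part and the expansion
\begin{equation}\label{CT}
 a_0+2\sum_{k=1}^{r-1}a_kz^k+O(z^r)
\end{equation}
if and only if $\cT_r:=(a_{|j-k|})_{0\le j,k<r}\succcurlyeq0$. If $\cT_r$ is also singular, this function is unique and has the form
\begin{equation}\label{atoms}
 \sum_jw_j\frac{z_j+z}{z_j-z},\qquad w_j>0,\quad|z_j|=1,
\end{equation}
with fewer than $r$ distinct points $z_j$.

Substitution of $\theta=2\sigma z/(1+z)$, the inverse of (\ref{zeta}), into the series for $\Ups'$ produces (\ref{CT}) with
\begin{equation}\label{ak}
 a_0=c_1,\qquad
 a_k(\sigma)=\frac12\sum_{j=1}^k(-1)^{k-j}\binom{k-1}{j-1}(j+1)c_{j+1}(2\sigma)^j,\quad k\ge1 .
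\end{equation}
The resulting Toeplitz matrix $\cT_r(\sigma)$ involves only $c_1,\dots,c_r$. Let
\begin{equation}\label{sigmar}
 \sigma_r:=\sup\{\sigma>0:\ \cT_r(\sigma)\succcurlyeq0\}.
\end{equation}
The set in (\ref{sigmar}) is nonempty because $\cT_r(0)=c_1I_r$. It is an interval, since $\cP_\sigma$ shrinks as $\sigma$ grows, so that $\sigma_r$ can be found by bisection.

If $r=1$ or $c_2=\dots=c_r=0$, then $\sigma_r=+\infty$, and we put $f_r:=c_1$. Otherwise, one of $a_1,\dots,a_{r-1}$ is a nonconstant polynomial in $\sigma$. Then $\sigma_r<+\infty$, and $\cT_r(\sigma_r)$ is positive semi-definite and singular. Take any nonzero real vector $(p_0,\dots,p_{r-1})$ in its null space and put $p(z):=\sum_kp_kz^k$. Let $q$ be the part of degree less than $r$ of the polynomial $p(z)(a_0+2\sum_{k=1}^{r-1}a_k(\sigma_r)z^k)$.

The quadratic form of $\cT_r(\sigma_r)$ at the null vector equals $\sum_jw_j|p(z_j)|^2$, so that $p$ vanishes at every $z_j$. The product of $p$ with (\ref{atoms}) is thus a polynomial of degree less than $r$ and must be $q$. In this case, we put $f_r:=(q/p)\circ\zeta_{\sigma_r}$. In both cases, $f_r$ is a rational function satisfying
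\begin{equation}\label{fr}
 f_r\in\cP_{\sigma_r},\qquad f_r(\theta)-\Ups'(\theta)=O(\theta^r),
\end{equation}
and the approximation of the QEF rate is the elementary function
\begin{equation}\label{Upsr}
 \Ups_r(\theta):=\int_0^\theta f_r(v)\rd v .
\end{equation}

\begin{thm}\label{th:main}
Suppose the OQHO (\ref{dX}) is stable and driven by vacuum fields, and let $\Pi\succcurlyeq0$ satisfy $\Tr(\Pi\Gamma)>0$. Let $\sigma_r$ and $\Ups_r$ be computed from $r$ steps of the recursion (\ref{rec}) according to (\ref{cky}) and (\ref{ak})--(\ref{Upsr}). Then the sequence $\sigma_r$ is nonincreasing and converges to $\theta_*$. Furthermore, for all $r\ge1$ and $0<\theta<\theta_*$, the QEF rate (\ref{Ups}) satisfies
\begin{equation}\label{main}
 \Big|\ln\frac{\Ups_r(\theta)}{\Ups(\theta)}\Big|\le4\artanh(\zeta^r),
 \qquad\zeta:=\frac\theta{2\theta_*-\theta},
\end{equation}
with $\zeta=0$ if $\theta_*=+\infty$. The same bound holds for $|\ln(\Ups_r'(\theta)/\Ups'(\theta))|$.
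\end{thm}

\begin{proof}
By Theorem~\ref{th:PR}, $\Ups'\in\cP_\sigma$ for every $\sigma<\theta_*$, and hence $\cT_r(\sigma)\succcurlyeq0$. Therefore $\sigma_r\ge\theta_*$, and (\ref{fr}) gives $f_r\in\cP_{\theta_*}$. Both bounds now follow from Lemma~\ref{lem:comp} with $f=\Ups'$, $g=f_r$ and $\sigma=\theta_*$.

Since $\cT_r$ is a principal submatrix of $\cT_{r+1}$, the sequence $\sigma_r$ is nonincreasing. Let $0<\sigma<\lim_r\sigma_r$. All the functions $f_r$ belong to $\cP_\sigma$ and are locally uniformly bounded by (\ref{Harnack}). In view of (\ref{fr}), the limit of a convergent subsequence has the same Taylor series as $\Ups'$, and so continues it holomorphically to $\mC_\sigma$. The last assertion of Theorem~\ref{th:PR} forces $\sigma\le\theta_*$. Hence $\lim_r\sigma_r=\theta_*$.
\end{proof}

For $0<\epsilon\le1$, the right-hand side of (\ref{main}) is at most $\epsilon$ as soon as
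\[
 r\ge\frac{\ln(5/\epsilon)}{\ln(2\theta_*/\theta-1)} .
\]
Although $\Ups_r$ is constructed without $\theta_*$, a numerical error certificate needs a lower bound on it. Any such bound which exceeds $\theta$ can replace $\theta_*$ in (\ref{main}), and $\|F\|_\infty^{-2}$ is always a lower bound.

If $r=2$ and $c_2>0$, then $\sigma_2=c_1/(2c_2)$ and $\Ups_2(\theta)=-c_1\sigma_2\ln(1-\theta/\sigma_2)$. This is the familiar fit of a gamma distribution to two cumulants, which thus acquires an error bound.

\section{A variant using lossless systems of order $n$}\label{sec:quad}

Lemma~\ref{lem:comp} applies to any member of $\cP_{\theta_*}$ with the correct initial coefficients. One such function can be formed without computing the coefficients at all. Let $s_1,\dots,s_n$ be the eigenvalues of $A$, let $\chi(s):=\det(sI_n-A)$, and put
\[
 b(s):=\frac{\chi(-s)}{\chi(s)},\qquad
 \varphi(\lambda):=\sum_{k=1}^n\Big(\frac\pi2+\arctan\frac{\lambda-\Im s_k}{|\Re s_k|}\Big).
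\]
The phase $\varphi$ increases from $0$ to $n\pi$. Since $n$ is even, $b(\infty)=1$ and $b(i\lambda)=\re^{-2i\varphi(\lambda)}$. Define frequencies $\lambda_1,\dots,\lambda_{rn}$ and an approximation of the QEF rate by
\begin{equation}\label{Upshat}
 \varphi(\lambda_j)=\frac\pi r\Big(j-\frac12\Big),\qquad
 \widehat\Ups_r(\theta):=\frac1{4r}\sum_{j=1}^{rn}\frac{\ell_\theta(\lambda_j)}{\varphi'(\lambda_j)} .
\end{equation}
This is a rational Szeg\H{o} rule \cite[Chapter 5]{BGHN}. Its nodes $i\lambda_j$ are the solutions of $b^r=-1$ and are symmetric about the origin.

The nodes can be found in state space. Let $\beta$ be the column with entries $\beta_k:=\sqrt{2|\Re s_k|}$. Let $\alpha$ be the lower triangular matrix with diagonal $s_1,\dots,s_n$ and entries $-\beta_j\beta_k$ below it. Then $\alpha+\alpha^*+\beta\beta^*=0$, and the matrix determinant lemma gives $b(s)=1-\beta^*(sI_n-\alpha)^{-1}\beta$. Hence the nodes are the eigenvalues of the $r$ skew Hermitian matrices
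\[
 \alpha+\frac1{1-z}\beta\beta^*,\qquad z^r=-1 .
\]
Thus (\ref{Upshat}) requires $r$ eigenvalue problems, which do not depend on $\theta$, and $rn$ evaluations of $\det D_\theta$. All the matrices involved have order $n$.

\begin{thm}\label{th:quad}
Under the conditions of Theorem~\ref{th:main}, the bound (\ref{main}) also holds with $\widehat\Ups_r$ in place of $\Ups_r$.
\end{thm}

\begin{proof}
We first verify the exactness of the rule, namely,
\begin{equation}\label{exact}
 \int_\mR g(i\lambda)\rd\lambda=\frac\pi r\sum_{j=1}^{rn}\frac{g(i\lambda_j)}{\varphi'(\lambda_j)}
\end{equation}
for every rational function $g(s)=O(s^{-2})$ with denominator $(\chi(s)\chi(-s))^r$.

Write $g(s)=g_1(s)+g_2(-s)$, where $g_1$, $g_2$ are strictly proper with denominator $\chi^r$. The principal value of $\int_\mR g_1(i\lambda)\rd\lambda$ is $\pi\kappa$, where $\kappa:=\lim_{s\to\infty}sg_1(s)$. The function $g_1/(1+b^r)$ has the denominator $\chi(s)^r+\chi(-s)^r$ of degree $rn$, whose zeros are the $rn$ distinct nodes. Its residues are $g_1(i\lambda_j)/(2r\varphi'(\lambda_j))$, and their sum is $\kappa/2$. This proves (\ref{exact}) for $g_1$. The same argument applies to $g_2(-s)$, since the nodes are symmetric and $\varphi'$ is even.

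By (\ref{PhiL}) and (\ref{K}), the functions $\tr K_\lambda^{\star k}$ with $1\le k\le r$ are of the type covered by (\ref{exact}). Lemma~\ref{lem:Fred} therefore gives $\widehat\Ups_r'(\theta)-\Ups'(\theta)=O(\theta^r)$. The weights in (\ref{Upshat}) are positive, so that $\widehat\Ups_r'\in\cP_{\theta_*}$ by Lemma~\ref{lem:PR}. It remains to apply Lemma~\ref{lem:comp}.
\end{proof}

\section{An example: one-mode cavities}\label{sec:ex}

For $\gamma,x>0$ and $\nu\ge1$, consider the OQHO with $n=2$, $m=4$, $\Pi=I_2$, $R=0$ and
\[
 \Theta=\frac{\gamma x}2\bJ,\qquad A=-\gamma I_2,\qquad
 B=\gamma\sqrt{\frac x2}\begin{bmatrix}\sqrt{\nu+1}\,I_2&\ \sqrt{\nu-1}\,\diag(1,-1)\end{bmatrix}.
\]
Here $\mho=\gamma^2x\bJ$, $\Phi=\nu\psi I_2$ and $L=i\psi\bJ$, where $\psi(\lambda):=x/(1+\lambda^2/\gamma^2)$. Let $\xi:=\cos^2\vartheta$, with $\vartheta$ uniformly distributed on $(-\pi/2,\pi/2)$, and let $\bM$ denote the expectation over $\vartheta$. Formula (\ref{u}) and the substitution $\lambda=\gamma\tan\vartheta$ give
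\begin{equation}\label{cav}
 \Ups'(\theta)=a\,\bM\frac{1+\rho\re^{2\theta x\xi}}{1-\rho\re^{2\theta x\xi}},\qquad
 \theta_*=\frac1{2x}\ln\frac1\rho,\qquad
 a:=\frac{\gamma x}2,\quad\rho:=\frac{\nu-1}{\nu+1}.
\end{equation}
The parameters $a,x>0$ and $0\le\rho<1$ can be chosen independently. The recursion (\ref{rec}) yields $c_1=a\nu$, $c_2=ax(\nu^2-1)/4$ and $c_3=ax^2\nu(\nu^2-1)/8$, in agreement with the expansion of (\ref{cav}).

Now take the empty cavity, $\nu=1$. Then $\theta_*=+\infty$ and $\Ups(\theta)=a\theta$, and both $\Ups_r$ and $\widehat\Ups_r$ are exact. The $r$th cascade truncation of \cite[Sections 6, 7]{VP} is
\[
 \Ups_r^{\rm c}(\theta)=-\frac1{4\pi}\int_\mR\ln\det\Big(I_2-\theta(\Phi-L)\sum_{k=0}^{2r+1}\frac{(2\theta L)^k}{(k+1)!}\Big)\rd\lambda .
\]
With $z:=2\theta\psi$ and $l:=2r+3$, the determinant equals $\sum_{k=0}^{l-1}(-z)^k/k!$. Since $l$ is odd, Taylor's formula bounds it from below by $\re^{-z}(1+z^l/l!)$. Also, $\Ups(\theta)=\frac1{4\pi}\int_\mR z\,\rd\lambda$, and $z\ge\theta x$ for $|\lambda|\le\gamma$. Therefore
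\begin{equation}\label{casc}
 1-\frac{\Ups_r^{\rm c}(\theta)}{\Ups(\theta)}\ge\frac1{\pi\theta x}\ln\Big(1+\frac{(\theta x)^l}{l!}\Big).
\end{equation}
As $l^l/l!\ge2^{l-1}$, the right-hand side exceeds $1/7$ at $\theta x=l$, for every $r$. Thus no truncation order of the cascade secures a small relative error uniformly, even when $\theta/\theta_*=0$.

At a fixed $\theta$, (\ref{casc}) shows that accuracy $\epsilon$ requires an ARE whose order is at least a constant multiple of $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ as $\epsilon\to0$. The cost of a dense ARE solver is cubic in this order. By comparison, (\ref{Upshat}) needs $O(\ln(1/\epsilon))$ matrix problems of order $n$ for any fixed system and $\theta<\theta_*$.

\section{Optimality of the convergence ratio}\label{sec:opt}

Not every member of $\cP_\sigma$ is the derivative of a QEF rate, so that sharpness of the Schwarz lemma does not imply sharpness of (\ref{main}). We therefore construct two OQHOs with equal initial coefficients. Matching moments by an orthogonal polynomial and then passing to atomic measures is a standard device; see \cite{TH} for a recent use in a different problem. We need Richter's theorem \cite[Chapter 1]{Sch}: the integrals of $k$ real integrable functions over a positive measure are reproduced by a positive measure with at most $k$ atoms.

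\begin{thm}\label{th:low}
Let $r\ge1$ and $0<\theta<\sigma<+\infty$, and put $\zeta:=\theta/(2\sigma-\theta)$. There are two stable OQHOs, each with at most $r+2$ modes, an identity weighting matrix and a nonsingular $\mho$, which have the same threshold $\theta_*=\sigma$ and the same coefficients $c_1,\dots,c_r$, and whose QEF rates satisfy
\begin{equation}\label{low}
 \frac{\Ups_+(\theta)}{\Ups_-(\theta)}\ge1+\frac{\zeta^r}{100(r+1)^2}.
\end{equation}
\end{thm}

\begin{proof}
For $y>0$, take the cavity (\ref{cav}) with $a=1$, $x=y/(2\sigma)$ and $\rho=\re^{-y}/3$. Its threshold exceeds $\sigma$, and the derivative of its rate at $\sigma v$ is
\[
 g_y(v):=1+\frac23\sum_{l=1}^{+\infty}3^{1-l}h_{ly}(v),\qquad h_y(v):=\bM\re^{-y(1-v\xi)} .
\]
Let $g_\infty:=1$, which corresponds to an empty cavity. We have $|g_y(v)|\le2$ for $|v|\le1$, and $g_y\ge1$ on $[0,1]$. For a direct sum of OQHOs, the rates add up and the threshold is the least of the thresholds. Since $a$ is arbitrary, every finite positive combination of the $g_y$ is realised by an OQHO with threshold above $\sigma$.

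The sequence $(3^{1-l})_{l\ge1}$ differs from the unit of the Dirichlet convolution algebra $\ell^1$ by $1/2$ in norm. Hence it has an inverse $(d_j)_{j\ge1}$ with $\sum_j|d_j|\le2$, and
\begin{equation}\label{Dir}
 \sum_{j=1}^{+\infty}d_j(g_{jy}-g_\infty)=\frac23h_y .
\end{equation}
Let $\omega(y):=(-1)^r\re^{-y}{\rm L}_r(2y)$, where ${\rm L}_r$ is the Laguerre polynomial. Its Laplace transform gives
\begin{equation}\label{Lag}
 \int_0^{+\infty}\omega(y)h_y(v)\rd y=\bM\frac{(v\xi)^r}{(2-v\xi)^{r+1}},\qquad|v|\le1 .
\end{equation}
By orthonormality and the three-term recurrence, $\int_0^{+\infty}\omega^2\rd y=\frac12$ and $\int_0^{+\infty}y^2\omega^2\rd y=\frac14(3r^2+3r+1)$. The Cauchy-Schwarz inequality with the weight $(r+1)^2+y^2$ then yields
\[
 \|\omega\|_1^2\le\frac{\pi}{2(r+1)}\cdot\frac54(r+1)^2\le2(r+1).
\]

Consider the signed measure $\varpi:=\sum_jd_j\int_0^{+\infty}\omega(y)(\delta_{jy}-\delta_\infty)\rd y$ on $(0,+\infty]$. It has zero total mass and total variation at most $4\|\omega\|_1$. Each of its Jordan components $\varpi_\pm$ therefore has mass at most $2\sqrt{2(r+1)}$. By (\ref{Dir}) and (\ref{Lag}), the functions $f_\pm:=\int g_y\,\varpi_\pm(\rd y)$ satisfy
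\begin{equation}\label{diff}
 f_+(v)-f_-(v)=\frac23\,\bM\frac{(v\xi)^r}{(2-v\xi)^{r+1}} .
\end{equation}
In particular, $\varpi_\pm\ne0$, and the first $r$ Taylor coefficients of $f_+$ and $f_-$ coincide.

Put $t:=\theta/\sigma$. For $0\le\eta\le1$, we have $t\eta/(2-t\eta)\ge\eta^2\zeta$, because $t(1+\eta)\le2$. We apply this to (\ref{diff}) with $\eta=v\xi/t$ and use $\bM\xi^{2r}=2^{-4r}\binom{4r}{2r}\ge1/(2\sqrt{2r})$. Together with $g_y\le2$, this gives
\[
 \int_0^t(f_+-f_-)\rd v\ge\frac{t\zeta^r}{6(2r+1)\sqrt{2r}},\qquad
 0<\int_0^tf_-\rd v\le4t\sqrt{2(r+1)} .
\]
The ratio of these two integrals is at least $\zeta^r/(96(r+1)^2)$.

The first $r$ Taylor coefficients of $g_y$ and the integral $\int_0^tg_y\rd v$ are $r+1$ bounded functions of $y$. By Richter's theorem, $\varpi_\pm$ can be replaced with positive measures having at most $r+1$ atoms, without changing the integrals of these functions. The atomic measures define two direct sums of cavities with equal $c_1,\dots,c_r$ and thresholds above $\sigma$, for which (\ref{low}) holds with $96$ in place of $100$. Finally, adjoin to both systems the same cavity with threshold exactly $\sigma$. If its parameter $a$ is small enough, then (\ref{low}) holds.
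\end{proof}

Any estimate of $\Ups(\theta)$ which uses only $c_1,\dots,c_r$ and $\theta_*$ takes the same value on these two systems. For one of them, its logarithmic error is at least $\frac12\ln(1+\zeta^r/(100(r+1)^2))$. Together with Theorem~\ref{th:main}, this shows that the $r$th root of the least worst-case error of such estimates, over all stable OQHOs with a given finite threshold, converges to $\theta/(2\theta_*-\theta)$. The lower bound says nothing about a fixed dimension or about methods which use other information on the system.

\section{Conclusion}\label{sec:conc}

For a stable OQHO with vacuum inputs, the QEF rate and its threshold can be computed from a recursion of ALEs of the order of the system, with no rank conditions on the noise or the weighting matrix. The positive real property of $\Ups'$ turns the first $r$ Taylor coefficients into an approximation whose relative error is bounded in terms of $r$ and $\theta/\theta_*$ alone. Over systems of unrestricted dimension, the convergence ratio is the best possible for this information, and it is also attained by a quadrature with cost linear in $r$.

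The bound deteriorates as $\theta$ approaches $\theta_*$, and we have not obtained a rate of convergence for $\sigma_r$. The analysis also assumes exact arithmetic. Further work could address rounding errors and the derivatives of $\Ups$ with respect to the system matrices, which enter the optimality conditions of \cite{VP25}.

\end{document}
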